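\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tail}{\overline{\Phi}}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}

\title[Converses to Chernoff's bound and maximal tails]{Converses to Chernoff's bound and the maximal tail of bounded i.i.d.\ sums up to a unit shift}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the largest tail probability of a sum of $k$ independent and identically distributed random variables whose law belongs to a given family, a problem going back to Hoeffding and Shrikhande. For every family of laws on $[0,1]$, every $k$ and every threshold, we determine it up to a shift of the threshold by one. We deduce this from the inequality
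\[
\bP(S\ge t+1)\le 1-\Phi\bigl(\sgn(t-\bE S)\sqrt{2J(t)}\bigr)\le \bP(S>t-1),
\]
which we prove for every sum $S$ of independent $[0,1]$-valued variables and every real $t$. Here $J$ is the exponent in Chernoff's bound, and the shift by one cannot be reduced. For independent nonnegative summands with means at most one, which may be unbounded, we prove a sharp converse to Chernoff's bound for the lower tail, again with a unit shift. Its value at the mean is Feige's inequality.
\end{abstract}

\maketitle

\section{Introduction}

Given a nonempty family $\cP$ of probability laws on $[0,\infty)$ and a real number $t$, we are interested in
\begin{equation*}
m_k(t)=\sup \bP(X_1+\dots+X_k\ge t),
\end{equation*}
where $X_1,\dots,X_k$ range over independent and identically distributed (\emph{i.i.d.}) random variables with law in $\cP$. We write $s_k(t)$ for the same supremum when the independent variables may have different laws from $\cP$. Thus $m_k(t)\le s_k(t)$.

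The case when $\cP$ consists of all laws with mean at most $x$ is now understood. \L uczak, Mieczkowska and \v Sileikis~\cite{LMS} conjectured that
\[
m_k(1)=\max\{1-(1-x)^k,(kx)^k\}\qquad\text{for } x\le 1/k.
\]
This extends a theorem of Hoeffding and Shrikhande~\cite{HS} for $k=2$. It was proved in~\cite{LMS} for $k=3$ and for $x<1/(2k-1)$, and in general by Chi, Sun and Wang~\cite{CSW}. The value of $s_k$ was conjectured by Samuels~\cite{S} and established by Ling~\cite{L}; see also Han and Nie~\cite{HN}.

Hoeffding and Shrikhande posed the problem more generally, for variables with a restricted range and any number $j$ of prescribed moments. For $k=2$ they showed that laws with $2j+2$ atoms suffice. Meester~\cite{M} studied the extremal laws on $[0,1]$ with given mean. For general $k$ and $\cP$ one usually settles for Chernoff's bound, as in Hoeffding's inequalities~\cite{H}. It loses an unbounded factor, whose order was identified by Talagrand~\cite{T}. When the mean, the variance and an upper bound are given, Bentkus~\cite{Be} bounded the tail by $e^2/2$ times an interpolated binomial tail.

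We show that for bounded variables Chernoff's exponent nevertheless determines the answer almost exactly. For an integrable random variable $Y$ put
\begin{gather*}
\Lambda_Y(\theta)=\log\bE e^{\theta Y},\qquad
J_Y(t)=\sup_{\theta\in\mathbb R}\bigl(\theta t-\Lambda_Y(\theta)\bigr),\\
r_Y(t)=\sgn(t-\bE Y)\sqrt{2J_Y(t)}\in[-\infty,\infty].
\end{gather*}
If $Y$ has law $\nu$, we also write $\Lambda_\nu$, $J_\nu$ and $r_\nu$. Chernoff's bound for the tail beyond $t$ is $e^{-J_Y(t)}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\tail=1-\Phi$, with $\tail(\infty)=0$ and $\tail(-\infty)=1$. Finally, let
\[
\rho(y)=\inf_{\nu\in\cP}r_\nu(y).
\]
This function involves only one random variable and does not depend on $k$.

\begin{theorem}\label{thm:max}
Let $\cP$ be a nonempty family of laws on $[0,1]$. For every $k\ge1$ and every real $t$,
\begin{equation}\label{eq:max}
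\tail\Bigl(\sqrt k\,\rho\Bigl(\frac{t+1}k\Bigr)\Bigr)\le m_k(t)\le
\tail\Bigl(\sqrt k\,\rho\Bigl(\frac{t-1}k\Bigr)\Bigr).
\end{equation}
If $\cP$ is convex and all its members have mean at most $(t-1)/k$, then the upper bound also holds for $s_k(t)$, and so $s_k(t)\le m_k(t-2)$.
\end{theorem}

We do not identify the exact maximizers. However, when the first $j$ moments are prescribed, we compute $\rho$ and give a law with at most $\lceil j/2\rceil+1$ atoms which is optimal up to a shift of the threshold by two (Theorem~\ref{thm:mom}).

Theorem~\ref{thm:max} is a consequence of the following inequality, which is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $S$ be a sum of $k$ independent random variables with values in $[0,1]$. For every real $t$,
\begin{equation}\label{eq:main}
\bP(S\ge t+1)\le\tail\bigl(r_S(t)\bigr)\le\bP(S>t-1).
\end{equation}
For no $k$ can the number $1$ be decreased on either side, even for i.i.d.\ summands.
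\end{theorem}

For binomial $S$ and integer $t$ this is the inequality of Zubkov and Serov~\cite{ZS}, which originates in the work of Alfers and Dinges~\cite{AD}. Harremo\"es~\cite{Ha} obtained analogues for several other classical distributions. For general sums, $\tail(r_S(t))$ is the leading term of the saddlepoint approximation~\cite{LR}, and estimates of the tail with error terms of Berry--Esseen type are known (see, e.g.,~\cite{FGL}). The point of~\eqref{eq:main} is that it has no error term, no constant factor and no restriction on $t$ or on the variance.

In particular, every estimate $\bP(S\ge t)\le e^{-z^2/2}$ obtained by Chernoff's method, with $z>0$, yields $\bP(S\ge t+1)\le\tail(z)$. For instance, if $S$ is as in Theorem~\ref{thm:main} and has variance $\sigma^2$, then Bernstein's inequality becomes
\[
\bP(S\ge\bE S+y+1)\le\tail\Bigl(\frac{y}{\sqrt{\sigma^2+y/3}}\Bigr),\qquad y>0.
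\]
We also obtain a version of Tusn\'ady's coupling for all such sums (Corollary~\ref{cor:tus}).

Our last result returns to the setting of~\cite{LMS,S}, where the summands are nonnegative and only their means are bounded.

\begin{theorem}\label{thm:nonneg}
Let $S$ be a finite sum of independent nonnegative random variables, each with mean at most $1$. Let $t\le\bE S$ be such that $J_S(t)<\infty$, and let $\lambda\ge1$ solve $\lambda-1-\log\lambda=J_S(t)$. Then
\begin{equation}\label{eq:nonneg}
\bP(S<t+1)\ge e^{-\lambda}=\frac{e^{-J_S(t)}}{e\lambda}.
\end{equation}
For every $\lambda\ge1$ there is a sequence of such sums, with i.i.d.\ summands, and of such thresholds, along which $J_S(t)\to\lambda-1-\log\lambda$ and $\bP(S<t+1)\to e^{-\lambda}$.
\end{theorem}

At $t=\bE S$ this is the inequality $\bP(S<\bE S+1)\ge1/e$, conjectured by Feige~\cite{F} and recently proved in~\cite{FHW,NW}; see also~\cite{L}. Theorem~\ref{thm:nonneg} extends it to thresholds below the mean.

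Theorems~\ref{thm:main} and~\ref{thm:nonneg} are proved in the same way. We bound the distance between the threshold and the mean in terms of the tail probability and a truncated first moment. Applied to exponential tilts of $S$, this bound becomes a differential inequality which can be integrated exactly. Before giving the proofs, we describe the consequences of Theorem~\ref{thm:main}.

\section{The moment problem}

By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\theta t-\Lambda_Y(\theta)\le\theta(t-\bE Y).
\end{equation}
Hence the supremum defining $J_Y(t)$ may be restricted to $\theta\ge0$ if $t\ge\bE Y$, and to $\theta\le0$ if $t\le\bE Y$. Note also that a sum $S$ of $k$ i.i.d.\ variables with law $\nu$ satisfies
\begin{equation}\label{eq:iid}
r_S(t)=\sqrt k\,r_\nu(t/k).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Theorem~\ref{thm:main} gives
\[
\tail(r_S(t+1))\le\bP(S\ge t)\le\tail(r_S(t-1)).
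\]
Using~\eqref{eq:iid} and taking the supremum over $\nu\in\cP$, we get~\eqref{eq:max}.

For the second part, let the summands have laws $\nu_1,\dots,\nu_k\in\cP$ and let $\nu\in\cP$ be their average. The logarithm is concave, so $\Lambda_S\le k\Lambda_\nu$. Since $\nu$ has mean $\bE S/k\le(t-1)/k$, it follows that $r_S(t-1)\ge\sqrt k\,r_\nu((t-1)/k)$. Theorem~\ref{thm:main} now gives the bound on $s_k(t)$. By~\eqref{eq:max}, this bound is at most $m_k(t-2)$.
\end{proof}

Now let $\cP$ be the family of all laws on $[0,1]$ whose first $j\ge1$ moments are $c_1,\dots,c_j$, and assume that it is nonempty. By the Markov--Krein theorem \cite[Chapters~II and~III]{KS}, there are $\nu_-,\nu_+\in\cP$, each with at most $\lceil j/2\rceil+1$ atoms, such that
\begin{equation}\label{eq:MK}
\int f\,d\nu_-\le\int f\,d\nu\le\int f\,d\nu_+
\end{equation}
for every $\nu\in\cP$ and every smooth $f$ with $f^{(j+1)}\ge0$. These are the lower and upper \emph{principal representations} of the moments; they coincide if $\cP$ has only one member.

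\begin{theorem}\label{thm:mom}
Let $S$ be a sum of $k$ independent $[0,1]$-valued random variables, each with first moments $c_1,\dots,c_j$, and let $t$ be real. Put $\nu_*=\nu_+$ if $j$ is even or $t\ge kc_1$, and $\nu_*=\nu_-$ otherwise. Let $S^*$ be a sum of $k$ i.i.d.\ variables with law $\nu_*$. Then $\rho(t/k)=r_{\nu_*}(t/k)$ and
\[
\bP(S\ge t+1)\le\tail\bigl(\sqrt k\,r_{\nu_*}(t/k)\bigr)\le\bP(S^*>t-1).
\]
In particular, if $j$ is even, then $S$ is stochastically dominated by $S^*+2$.
\end{theorem}

\begin{proof}
Suppose that $t\ge kc_1$. By~\eqref{eq:MK}, $\Lambda_S(\theta)\le\Lambda_{S^*}(\theta)$ for $\theta\ge0$, so $J_S(t)\ge J_{S^*}(t)$.

Suppose that $t<kc_1$. For $\theta<0$ the $(j+1)$st derivative of $x\mapsto e^{\theta x}$ has sign $(-1)^{j+1}$. Thus~\eqref{eq:MK} and the choice of $\nu_*$ give $\Lambda_S(\theta)\ge\Lambda_{S^*}(\theta)$, so $J_S(t)\le J_{S^*}(t)$.

In both cases $r_S(t)\ge r_{S^*}(t)$, and the assertions follow from~\eqref{eq:iid} and Theorem~\ref{thm:main}.
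\end{proof}

For example, if the mean $x$ and the variance $v>0$ are prescribed, then $\nu_+$ is the law with mean $x$ on the two points $1$ and $x-v/(1-x)$.

\begin{remark}
Let $\cP$ be defined by any $j$ conditions $\int g_i\,d\nu=c_i$, with measurable $g_i$ on $[0,1]$. Then $\rho$ does not change if we keep only the laws with at most $j+3$ atoms, so by Theorem~\ref{thm:max} these laws are optimal up to a shift by two, for every $k$.

Indeed, by Carath\'eodory's theorem, the integrals of any $N$ functions integrable with respect to $\nu$ are reproduced by a law on at most $N+1$ points of the support of $\nu$. If the supremum defining $J_\nu(y)$ is attained at $\theta$, we reproduce the integrals of the $g_i$, of $e^{\theta x}$ and of $xe^{\theta x}$. Otherwise $\nu$ is concentrated on one side of $y$ and $J_\nu(y)=-\log\nu(\{y\})$, and we reproduce the integrals of the $g_i$ and of $\mathbf 1_{\{y\}}$. In both cases $r_\nu(y)$ is preserved.
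\end{remark}

Tusn\'ady's lemma couples a symmetric binomial variable with a normal one so that the error is at most $1+Z^2/8$, where $Z$ is standard normal. We refer to~\cite{MZ} for a survey of it and of its extensions. Theorem~\ref{thm:main} gives a bound of the same form for all bounded sums.

\begin{corollary}\label{cor:tus}
Let $S$ be a finite sum of independent $[0,1]$-valued random variables, and let $\sigma^2$ be the variance of $S$. Then $S$ can be coupled with a standard normal variable $Z$ so that, almost surely,
\[
|S-\bE S-\sigma Z|\le1+Z^2/4.
\]
\end{corollary}

\begin{proof}
We may assume that $\sigma>0$. Let $L=\Lambda_{S-\bE S}$. The third central moment of a $[0,1]$-valued variable is at most its variance in absolute value. Applied to the tilted summands, this gives $|L'''|\le L''$, and so $\sigma^2e^{-|\theta|}\le L''(\theta)\le\sigma^2e^{|\theta|}$. Integrating twice and using $(2-w)e^w\le2+w$ for $w\ge0$, we get
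\[
L(\theta)\ge\frac{\sigma^2\theta^2}{2+|\theta|}\quad\text{for all }\theta,\qquad
L(\theta)\le\frac{\sigma^2\theta^2}{2-|\theta|}\quad\text{for }|\theta|<2.
\]

Let $z$ be real and $y=\sigma z+z^2/4$. We claim that $r_S(\bE S+y)\ge z$. If $z\ge0$, the choice $\theta=z/(\sigma+z/2)$ gives $\theta y-L(\theta)\ge z^2/2$. If $z<0$, we may assume that $y<0$. Then for every $w\ge0$ the inequality of arithmetic and geometric means gives
\[
-wy-L(-w)\le w\sigma|z|-\frac{wz^2}4-\frac{\sigma^2w^2}{2+w}\le\frac{z^2}2,
\]
so $J_S(\bE S+y)\le z^2/2$. This proves the claim.

By Theorem~\ref{thm:main}, $\bP(S-\bE S\ge\sigma z+z^2/4+1)\le\tail(z)$. Symmetrically, $\bP(S-\bE S\le\sigma z-z^2/4-1)\le\Phi(z)$. It remains to realize $S$ as the $\Phi(Z)$-quantile of its law.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The argument has two parts. We first establish an inequality which is preserved when a summand is added, and then integrate it along the exponential family of $S$. The first part is modelled on Bobkov's inductive proof of the Gaussian isoperimetric inequality~\cite{Bo}, although the inequality itself is different. For binomial laws, differentiation along the exponential family is the method of~\cite{AD,ZS}.

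For $F\in(0,1)$ define $\xi$ by $\tail(\xi)=F$, and put
\[
g(F)=\varphi(\xi),\qquad\omega(F)=\frac{\xi}{\varphi(\xi)}.
\]
Since $d\xi/dF=-1/g$, we have $g'=\xi$, $g''=-1/g$ and $\omega=g'/g$. Hence
\begin{equation}\label{eq:omega}
\omega'+\omega^2=-\frac1{g^2},\qquad\omega''+2\omega\omega'=\frac{2\omega}{g^2},
\end{equation}
the second identity being the derivative of the first.

\begin{lemma}\label{lem:key}
Let $S$ be a finite sum of independent $[0,1]$-valued random variables, and let $T$ be such that $F=\bP(S\ge T)\in(0,1)$. Put $I=\bE[(S-\bE S)\mathbf 1_{S\ge T}]$. Then
\begin{equation}\label{eq:key}
T-\bE S\le1+\omega(F)I.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be an independent standard normal variable. It is enough to prove~\eqref{eq:key} for $S+\varepsilon Z$, for all $\varepsilon>0$ and all real thresholds. Indeed, as $\varepsilon\to0$, the indicator of $\{S+\varepsilon Z\ge T-\sqrt\varepsilon\}$ converges pointwise to that of $\{S\ge T\}$, and dominated convergence applies.

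We add the summands to $\varepsilon Z$ one by one. For $\varepsilon Z$ itself, $T=\varepsilon\xi$ and $I=\varepsilon\varphi(\xi)$, so $T=\omega(F)I$. Let $W$ be a partial sum, including $\varepsilon Z$, which satisfies~\eqref{eq:key} for all thresholds. Let $X\in[0,1]$ be independent of $W$. Fix $T$ and put
\[
f(x)=\bP(W+x\ge T),\qquad u(x)=\bE(W+x-T)_+.
\]
Because of the normal summand, $f$ is continuous and strictly increasing with values in $(0,1)$, and $u'=f$. For the sum $W+X$ we have $F=\bE f(X)$ and $I=U+\delta F$, where
\[
U=\bE u(X),\qquad\delta=T-\bE W-\bE X.
\]
We have to show that
\[
D=1+\omega(F)(U+\delta F)-\delta
\]
is nonnegative.

By continuity we may assume that $X$ takes values in a finite set. The laws on this set with a given value of $F$ form a polytope, whose vertices have at most two atoms. On this polytope $D$ is affine. Thus we may assume that $X$ takes only two values, $x_0<x_1$.

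Parametrize the laws on $\{x_0,x_1\}$ by $F\in[f(x_0),f(x_1)]$, and let primes denote derivatives in $F$. At the two endpoints $X$ is constant, so $D\ge0$ there by the assumption on $W$. Both $\delta$ and $U$ are affine in $F$. With $a=(x_1-x_0)/(f(x_1)-f(x_0))$, the convexity of $u$ gives
\[
\delta'=-a,\qquad U'=\frac{u(x_1)-u(x_0)}{f(x_1)-f(x_0)}\ge af(x_0).
\]
Consequently $I''=2\delta'$ and
\begin{equation}\label{eq:slope}
I'=U'+\delta+\delta'F\ge\delta-a(F-f(x_0))\ge\delta-(x_1-x_0)\ge\delta-1.
\end{equation}
Differentiating $D=1+\omega I-\delta$, we find
\[
D'=\omega'I+\omega I'-\delta',\qquad D''=\omega''I+2\omega'I'+2\omega\delta'.
\]
Hence, by~\eqref{eq:omega} and~\eqref{eq:slope},
\begin{align*}
D''+2\omega D'&=(\omega''+2\omega\omega')I+2(\omega'+\omega^2)I'\\
&=\frac2{g^2}(\omega I-I')\le\frac{2D}{g^2}.
\end{align*}
If $D$ were negative somewhere, it would have a negative minimum at an interior point. There $D'=0$ and $D''\ge0$, which contradicts the last inequality.
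\end{proof}

For $\theta$ with $\Lambda_S(\theta)<\infty$, let $\bP_\theta$ be the measure with density $e^{\theta S-\Lambda_S(\theta)}$ with respect to $\bP$, and let $\bE_\theta$ be the corresponding expectation. Under $\bP_\theta$ the summands remain independent and keep their ranges.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second inequality in~\eqref{eq:main} is the first one applied to $k-S$ and $k-t$, so we prove only the first. Write $\Lambda=\Lambda_S$ and
\[
F(\theta)=\bP_\theta(S\ge t+1).
\]
If $F(0)=0$, there is nothing to prove, and if $F(0)=1$, then $r_S(t)=-\infty$. Otherwise $F(\theta)\in(0,1)$ for all $\theta$, and we define a smooth function $\xi(\theta)$ by $F(\theta)=\tail(\xi(\theta))$. Our goal is to show that $\xi(0)\ge r_S(t)$.

We have $\bE_\theta S=\Lambda'(\theta)$ and
\[
\bE_\theta[(S-\bE_\theta S)\mathbf 1_{S\ge t+1}]=F'(\theta)=-\varphi(\xi(\theta))\xi'(\theta).
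\]
Thus Lemma~\ref{lem:key}, applied under $\bP_\theta$ with $T=t+1$, states that $t-\Lambda'\le-\xi\xi'$. In other words, the function
\begin{equation}\label{eq:mono}
\theta\longmapsto\frac{\xi(\theta)^2}2+\theta t-\Lambda(\theta)
\end{equation}
is nonincreasing.

Suppose first that $\xi(0)\ge0$. If $t<\bE S$, then $r_S(t)\le0\le\xi(0)$. If $t\ge\bE S$, then the monotonicity of~\eqref{eq:mono} gives
\[
\xi(0)^2/2\ge\sup_{\theta\ge0}\bigl(\theta t-\Lambda(\theta)\bigr)=J_S(t),
\]
as required.

Suppose now that $\xi(0)<0$. Since $\bP(S<t+1)>0$, we have $F(\theta)\to0$ as $\theta\to-\infty$. Hence $\xi(\theta_0)=0$ for some $\theta_0<0$, and the monotonicity of~\eqref{eq:mono} gives
\[
0<\xi(0)^2/2\le\theta_0t-\Lambda(\theta_0)\le J_S(t).
\]
By~\eqref{eq:jensen} this forces $t<\bE S$. Therefore $r_S(t)=-\sqrt{2J_S(t)}\le\xi(0)$, and~\eqref{eq:main} is proved.

To see that the shift is optimal, fix $k$ and $c\in(0,1)$. Let $S$ be binomial with parameters $k$ and $1-\varepsilon$, and let $t=k-c$. As $\varepsilon\to0$, we have $t<\bE S$ and $J_S(t)=c\log(1/\varepsilon)+O(1)$. Thus, for small $\varepsilon$,
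\[
\tail(r_S(t))=1-\varepsilon^{c+o(1)}<1-k\varepsilon\le\bP(S\ge t+c).
\]
For the second inequality, consider $k-S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nonneg}}

The role of Lemma~\ref{lem:key} is now played by the lemma below. For $\delta=1$ it already gives Feige's inequality, so it is close to the results of~\cite{L,HN}, and we claim no priority for it. The idea of comparing the probability of failure with an expected shortfall, treating one summand at a time, appears in~\cite{CSW}. We give a direct proof of the form we need, in which the threshold may lie below the mean.

\begin{lemma}\label{lem:short}
Let $S=X_1+\dots+X_k$, where the $X_i$ are independent and nonnegative, with means $\mu_i\le1$. Let $T$ be such that $P=\bP(S<T)>0$, and put
\[
R=\bE[T-S\mid S<T],\qquad\delta=T-\bE S.
\]
Then $(R-1)\log(1/P)\le R-\delta$.
\end{lemma}

\begin{proof}
We have $R\ge RP=\bE(T-S)_+\ge\delta$, and $R=\delta$ only if $P=1$. Hence we may assume that $R>1$ and $R>\delta$. For $0\le i\le k$ let
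\[
W_i=\sum_{l>i}(X_l-\mu_l),\qquad v_i(y)=\bE(y-W_i)_+,\qquad p_i(y)=\bP(W_i<y).
\]
The function $v_i$ is convex with left derivative $p_i$, and Jensen's inequality gives $v_{i-1}(y)\ge v_i(y)\ge y$.

Call $y$ \emph{$i$-good} if $v_i(y)\ge Rp_i(y)>0$. Then $\delta$ is $0$-good. If $y$ is $(i-1)$-good, then
\[
\bE\,(v_i-Rp_i)(y+\mu_i-X_i)\ge0,\qquad\bE\,p_i(y+\mu_i-X_i)>0.
\]
As $v_i$ vanishes wherever $p_i$ does, some point $y+\mu_i-x$ with $x\ge0$ is $i$-good. Thus there are $y_0=\delta,y_1,\dots,y_k$ such that $y_i$ is $i$-good and $y_i\le y_{i-1}+1$. Since $W_k=0$, we have $y_k\ge R$.

Let $n\ge1$ be the first index with $y_n\ge R$, and let $M_i=\max_{l\le i}y_l$. Put $d_i=M_i-M_{i-1}$ for $1\le i<n$, and $d_n=R-M_{n-1}$. Then $d_i\in[0,1]$ and $\sum_i d_i=R-\delta$. For $1\le i<n$,
\[
v_{i-1}(M_{i-1})\ge v_i(M_{i-1})\ge v_i(M_i)-d_ip_i(M_i)\ge\Bigl(1-\frac{d_i}R\Bigr)v_i(M_i),
\]
because either $d_i=0$ or $M_i=y_i$ is $i$-good. Moreover, $v_{n-1}(M_{n-1})\ge M_{n-1}=R(1-d_n/R)$. Since $v_0(M_0)=RP$, we conclude that $P\ge\prod_i(1-d_i/R)$. Hence
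\[
\log\frac1P\le\sum_{i=1}^n\frac{d_i}{R-d_i}\le\frac{R-\delta}{R-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonneg}]
Since $J_S(t)<\infty$, we have $\bP(S<t+1)>0$. For $\theta\le0$ put
\[
\ell(\theta)=-\log\bP_\theta(S<t+1).
\]
We have to show that $\ell(0)\le\lambda$, so we may assume that $\ell(0)>1$. Then $\ell$ is positive and tends to $0$ as $\theta\to-\infty$. Both $\ell$ and $\Lambda=\Lambda_S$ are continuous on $(-\infty,0]$ and smooth on $(-\infty,0)$.

A tilt with $\theta<0$ does not increase the means of the summands. We may therefore apply Lemma~\ref{lem:short} under $\bP_\theta$, with $T=t+1$. In its notation,
\[
\delta=t+1-\Lambda'(\theta),\qquad R-\delta=\bE_\theta S-\bE_\theta[S\mid S<t+1]=\ell'(\theta).
\]
Thus the lemma states that $(\ell'+t-\Lambda')\ell\le\ell'$. Dividing by $\ell$, we see that
\[
\theta\longmapsto\ell(\theta)-1-\log\ell(\theta)+\theta t-\Lambda(\theta)
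\]
is nonincreasing on $(-\infty,0]$. Choose $\theta_0<0$ with $\ell(\theta_0)=1$. Then
\[
\ell(0)-1-\log\ell(0)\le\theta_0t-\Lambda(\theta_0)\le J_S(t)=\lambda-1-\log\lambda.
\]
As $x-1-\log x$ increases for $x\ge1$, this gives $\ell(0)\le\lambda$, which is~\eqref{eq:nonneg}.

For the last assertion, fix $\lambda\ge1$ and let $k>\lambda$. Let each $X_i$ equal $k/\lambda$ with probability $\lambda/k$, and $0$ otherwise. Up to scaling, this is the first of the two extremal laws in~\cite{LMS}. Take $t=k/\lambda-1$ and write $b=1-\lambda/k$. As $k\to\infty$, we have $\bP(S<t+1)=b^k\to e^{-\lambda}$ and
\[
J_S(t)=b\log\frac b\lambda+(k-b)\log\frac{k-b}{k-\lambda}\longrightarrow\lambda-1-\log\lambda.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} D.~Alfers and H.~Dinges, \emph{A normal approximation for beta and gamma tail probabilities}, Z. Wahrsch. Verw. Gebiete \textbf{65} (1984), 399--420.

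\bibitem{Be} V.~Bentkus, \emph{On Hoeffding's inequalities}, Ann. Probab. \textbf{32} (2004), 1650--1673.

\bibitem{Bo} S.~G. Bobkov, \emph{An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space}, Ann. Probab. \textbf{25} (1997), 206--214.

\bibitem{CSW} C.~Chi, S.~Sun, and Y.~Wang, \emph{A proof of the Erd\H{o}s matching conjecture for large matchings via sharp tail probability for sums of i.i.d.\ nonnegative random variables}, arXiv:2610.16203.

\bibitem{FGL} X.~Fan, I.~Grama, and Q.~Liu, \emph{Sharp large deviation results for sums of independent random variables}, Sci. China Math. \textbf{58} (2015), 1939--1958.

\bibitem{F} U.~Feige, \emph{On sums of independent random variables with unbounded variance and estimating the average degree in a graph}, SIAM J. Comput. \textbf{35} (2006), 964--984.

\bibitem{FHW} W.~Fu, Y.~Han, G.~Wang, J.~Yan, P.~Zhang, and Z.~Zhou, \emph{Sharp small-deviation inequalities for sums of independent nonnegative random variables}, arXiv:2607.23980.

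\bibitem{HN} Y.~Han and Z.~Nie, \emph{A sharp refinement of Samuels' inequality via cap moves}, arXiv:2608.22816.

\bibitem{Ha} P.~Harremo\"es, \emph{Bounds on tail probabilities for negative binomial distributions}, Kybernetika \textbf{52} (2016), 943--966.

\bibitem{H} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{HS} W.~Hoeffding and S.~S. Shrikhande, \emph{Bounds for the distribution function of a sum of independent, identically distributed random variables}, Ann. Math. Statist. \textbf{26} (1955), 439--449.

\bibitem{KS} S.~Karlin and W.~J. Studden, \emph{Tchebycheff systems: with applications in analysis and statistics}, Interscience, New York, 1966.

\bibitem{L} Z.~Ling, \emph{On Samuels' conjecture}, arXiv:2608.18392.

\bibitem{LMS} T.~\L uczak, K.~Mieczkowska, and M.~\v Sileikis, \emph{On maximal tail probability of sums of nonnegative, independent and identically distributed random variables}, arXiv:1602.03547.

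\bibitem{LR} R.~Lugannani and S.~Rice, \emph{Saddle point approximation for the distribution of the sum of independent random variables}, Adv. in Appl. Probab. \textbf{12} (1980), 475--490.

\bibitem{MZ} D.~M. Mason and H.~H. Zhou, \emph{Quantile coupling inequalities and their applications}, Probab. Surv. \textbf{9} (2012), 439--479.

\bibitem{M} L.~E. Meester, \emph{Extremal distributions for tail probabilities of sums of iid random variables on $[0,1]$}, arXiv:0808.1669.

\bibitem{NW} Z.~Nie and J.~Wei, \emph{On Feige's conjecture}, arXiv:2607.24528.

\bibitem{S} S.~M. Samuels, \emph{On a Chebyshev-type inequality for sums of independent random variables}, Ann. Math. Statist. \textbf{37} (1966), 248--259.

\bibitem{T} M.~Talagrand, \emph{The missing factor in Hoeffding's inequalities}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{31} (1995), 689--702.

\bibitem{ZS} A.~M. Zubkov and A.~A. Serov, \emph{A complete proof of universal inequalities for the distribution function of the binomial law}, Theory Probab. Appl. \textbf{57} (2013), 539--544.

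\end{thebibliography}

\end{document}
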